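# Twin cuts: polynomial separation of a superclass of the single-row MIR inequalities with a given divisor

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized coefficient strengthening (GCS) inequality uses one constraint, the variable bounds and the integrality of one variable. A most violated one can be found in polynomial time. Using the integrality of all integer variables leads to the complemented mixed integer rounding (MIR) inequalities, whose separation complexity was recently left open. We introduce a family of valid inequalities called twin inequalities and a separation algorithm based on them. Given one constraint with $n$ variables, $|I|$ of them integer, a divisor and a point of the relaxation, the algorithm takes $\mathcal O(n|I|\log n)$ operations. It either certifies that no MIR inequality with this divisor is violated, or returns an MIR or twin inequality that is at least as violated as all of them. The coefficients and bounds are arbitrary. Consequently, a cut can be found in polynomial time whenever some split cut of the constraint, from a disjunction with polynomially bounded coefficients, is violated. We also prove that deciding whether an MIR inequality itself is violated is NP-hard.

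**Keywords** Mixed integer programming · Cutting plane method · Separation algorithm · Coefficient strengthening · Mixed integer rounding

## 1 Introduction

Each row of a mixed integer program

$$\min\{c^Tx:\ Ax\le\beta,\ l\le x\le u,\ x\in\mathbb Z^p\times\mathbb R^{n-p}\}$$

determines two sets

$$M=\{x\in\mathbb R^n: a^Tx\le b,\ l\le x\le u\},\qquad M_I=M\cap(\mathbb Z^p\times\mathbb R^{n-p}).$$

We study how to find an inequality that is valid for $M_I$ and cuts off a given point $x^*\in M$. We write $I=\{1,\dots,p\}$.

Chen, Chen, Yang and Dai [1] derived the generalized coefficient strengthening (GCS) inequalities for $M_I$. Extending a threshold rule of Atamtürk and Rajan [2], they showed that a most violated GCS inequality for each integer variable $x_j$ can be found in a total of $\mathcal O(n|I|)$ operations. Such an inequality treats every variable other than $x_j$ as continuous.

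If the other integer coefficients are rounded as well, one obtains a complemented mixed integer rounding (MIR) inequality [3,4] with divisor $|a_j|$. The best rounding then depends on which variables are complemented, and the best complementation depends on the rounding, so the threshold rule no longer suffices. Marchand and Wolsey [4] choose the complementation heuristically. Li, Wang, Chen and Dai [5, Sect. 6.1] recently noted that it is unknown whether these inequalities can be separated in polynomial time.

For general polyhedra, separating MIR or split cuts is NP-hard [6] and has been approached through integer programming [7]. It is polynomial in fixed dimension [8]. For a single row, polynomial algorithms are known for continuous knapsack sets with divisible capacities [9]. They are also known for certain 0-1 knapsack cuts when few entries of $x^*$ are fractional [10] or there are few distinct weights [11].

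We need none of these restrictions. Our results concern one row with its variable bounds.

1. For a given divisor, $\mathcal O(n|I|\log n)$ operations suffice to find a valid cut at least as violated as every MIR inequality with that divisor, or to certify that none is violated (Theorem 1). The comparison is over all roundings and all complementations. The cut is an MIR inequality or a *twin inequality*, which is an MIR inequality with one extra term.
2. With the divisors $|a_j|$ used in [1], we find a cut whenever $x^*$ violates a split cut of $M$ from any disjunction with coefficients in $\{0,\pm1\}$. The GCS inequalities use only disjunctions on single variables. Coefficients up to $K$ in absolute value are covered in $\mathcal O(Kn|I|^2\log n)$ operations (Corollary 1).
3. Deciding whether an MIR inequality with some divisor $|a_j|$ is violated is NP-hard (Proposition 7). So the question in [5] has a negative answer unless P = NP, although Theorem 1 produces a valid cut whenever an exact separator would.

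Separating a superclass of a difficult family is an established strategy; see, e.g., [12]. Combining rounding inequalities that share their continuous part is the idea of mixing [13]. Twin inequalities use in addition the integrality of the variables on which the two roundings disagree. Our algorithm maintains a list of partial solutions, as in [14], and completes them by the threshold rule of [1,2]. The new point is that a short list suffices: if the partial solution leading to the best MIR inequality is ever deleted, the deletion exposes a twin inequality that is violated even more.

Section 2 recalls MIR inequalities and relates them to GCS inequalities. Section 3 derives the twin inequalities. Section 4 gives the algorithm, Sect. 5 proves the hardness result, and Sect. 6 concludes.

All data, including $x^*$, are rational. We assume $n\ge2$, $p\ge1$, $a_i\ne0$ and $l_i<u_i$. Bounds may be infinite, and finite bounds of integer variables are integers. The slack $x_0=b-a^Tx$ is treated as a continuous variable with $a_0=1$, $l_0=0$ and $u_0=\infty$. With $N=\{0,\dots,n\}$, the row becomes $\sum_{i\in N}a_ix_i=b$. A star denotes the value of a function at $x^*$, and $[\ell]=\{1,\dots,\ell\}$. An operation is an arithmetic operation, a comparison or a rounding to an integer.

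## 2 Mixed integer rounding method

This section presents known facts in the form we need. Fix a rational *divisor* $\delta\ne0$. A *rounding* $(\pi,k,v)$ consists of

- a vector $\pi\in\mathbb Z^N$ that vanishes outside $I$, and an integer $k$;
- a finite bound $v_i\in\{l_i,u_i\}$ for each $i$ whose residual $r_i=a_i/\delta-\pi_i$ is nonzero.

Choosing $v_i=u_i$ means complementing $x_i$. On $M$ we have $r_i(x_i-v_i)=\tau_i|x_i-v_i|$, where $\tau_i=r_i$ if $v_i=l_i$ and $\tau_i=-r_i$ if $v_i=u_i$. We put $\tau_i=0$ when $r_i=0$. Define

$$Y=\pi^Tx-k,\qquad g=1-\frac b\delta+k+\sum_{r_i\ne0}r_iv_i,$$

$$P=\sum_{\tau_i>0}r_i(x_i-v_i),\qquad Q=-\sum_{\tau_i<0}r_i(x_i-v_i).$$

Then $P,Q\ge0$ on $M$, $Y$ is integer on $M_I$, and the row reads

$$Q=Y-1+g+P.\tag{1}$$

If $0<g<1$, the *MIR inequality* of the rounding is

$$gY\le Q.\tag{2}$$

The *violation* of an inequality is its left side minus its right side at $x^*$. For any rounding we put $V=gY^*-Q^*$.

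**Proposition 1** *Let $(\pi,k,v)$ be a rounding for $\delta$.*

1. *If $0<g<1$, then (2) is valid for $M_I$.*
2. *If $V>0$ and one of $g$, $Y^*$ lies in $(0,1)$, then so does the other. Moreover, $Q^*<1$ and $P^*<1-Y^*$.*
3. *The rounding $(-\pi,-k-1,v)$ for $-\delta$ has $1-g$ in place of $g$ and has the same function $gY-Q$.*
4. *If $0<g<1$, one can change $\pi$ and $k$, keeping $g$ and not decreasing $V$, so that $\tau_i\in(-g,1-g]$ for all $i\in I$.*

*Proof* If $Y\le0$, (2) is trivial. If $Y\ge1$, then (1) gives $Q\ge g+Y-1\ge gY$. This proves part 1.

By (1),

$$gY-Q=(1-g)(1-Y)-P.\tag{3}$$

Thus $V>0$ implies $gY^*>Q^*\ge0$ and $(1-g)(1-Y^*)>P^*\ge0$, which gives part 2. The change in part 3 replaces $(Y,g,P,Q)$ by $(1-Y,1-g,Q,P)$, so part 3 also follows from (3).

For part 4, take $i\in I$ with $r_i\neq0$ and an integer $m$. Replacing $\tau_i$ by $\tau_i+m$ and $Y$ by $Y-m|x_i-v_i|$ gives a rounding with the same $g$. The value $V$ increases by

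$$(\kappa(\tau_i)-\kappa(\tau_i+m))\,|x_i^*-v_i|,\qquad\text{where }\kappa(\tau)=g\tau+\max\{-\tau,0\}.$$

The function $\kappa$ is at most $g(1-g)$ on $(-g,1-g]$ and at least $g(1-g)$ elsewhere. So we may choose $m$ with $\tau_i+m\in(-g,1-g]$. □

A rounding as in part 4 is called *reduced*. It is determined by the chosen bounds, and (2) is then the complemented MIR inequality of [4].

Let $V_\delta$ be the largest violation of an MIR inequality with divisor $\delta$, and let $V_\delta=0$ if none is violated. The maximum exists, because violations are less than 1 and the numbers $g,Y^*,Q^*$ have a common denominator independent of the rounding. By part 3, $V_{-\delta}=V_\delta$.

**Remark 1** Let $j\in I$ and $a_j>0$. A GCS inequality on $x_j$ with active set $B$ can be written as

$$a_j'(x_j-k)\le\sum_{i\in B}a_i(v_i-x_i),\qquad a_j'=a_j(k+1)+\sum_{i\ne j}a_iv_i-b\in(0,a_j).$$

Here $v_i$ maximizes $a_ix_i$ for $i\in B$ and minimizes it otherwise, and $k$ is the number $u_j-r-1$ of [1]. This is $a_j$ times (2), with $\delta=a_j$ and $\pi$ the $j$th unit vector. The case $a_j<0$ follows by changing the sign of $x_j$. Hence [1] keeps $\pi$ fixed, whereas $V_{|a_j|}$ is a maximum over all $\pi$.

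**Example 1** For $2x_1+2x_2\le3$ with $x\in\{0,1\}^2$, the GCS inequalities are $x_1+2x_2\le2$ and $2x_1+x_2\le2$. The point $(2/3,2/3)$ satisfies both. It violates the MIR inequality $x_1+x_2\le1$, which has the same divisor 2.

## 3 Twin inequality

We first put the row in a normal form. Let $\pi_i^0$ be an integer nearest to $a_i/\delta$ for $i\in I$, and let $\pi^0_i=0$ otherwise. Put

$$\rho_i=a_i/\delta-\pi_i^0,\qquad w_i=|\rho_i|.$$

If a variable with $w_i>0$ has no finite bound, no rounding exists and $V_\delta=0$. We exclude this case from now on.

For $w_i>0$, the *home bound* of $x_i$ is $u_i$ if $\rho_i>0$ and $l_i$ if $\rho_i<0$. Let $E$ be the set of indices with $w_i>0$ and a finite home bound, and let $J=E\cap I$. For $i\in E$, let $z_i$ be the distance of $x_i$ from its home bound, which is an affine function on $M$. Let $d_i=u_i-l_i$, so that $0\le z_i\le d_i$. For $i\in J$ we have $w_i\le1/2$ and $d_i\ge1$.

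The *base rounding* uses $\pi^0$ and $k=0$. It takes the home bound for $i\in E$, and the only finite bound for the other indices with $w_i>0$. Denote its data by $Y_0,g_0,P_0$ and $Q_0=\sum_{i\in E}w_iz_i$.

Now take $t\in\mathbb Z$ and a partition $E=R\cup B\cup D$ with $R\subseteq J$ and $d_i<\infty$ for $i\in D$. Round the coefficients in $R$ the other way, and use the opposite bound for the variables in $D$. After a shift by $t$, this gives a rounding $[t,R,B,D]$ with

$$\begin{aligned}
Y&=Y_0-t-\sum_{i\in R}z_i, & g&=g_0+t-\sum_{i\in D}w_id_i,\\
Q&=\sum_{i\in B}w_iz_i, & P&=P_0+\sum_{i\in R}(1-w_i)z_i+\sum_{i\in D}w_i(d_i-z_i).
\end{aligned}\tag{4}$$

For $g>0$, we strengthen the integer coefficients of $Q$ and put

$$\Psi=\sum_{i\in B\cap J}\min\{w_i,g\}\,z_i+\sum_{i\in B\setminus J}w_iz_i .$$

If $0<g<1$, then $gY\le\Psi$ is the MIR inequality obtained by moving the indices $i\in B\cap J$ with $w_i>g$ into $R$. A second rounding allows us to add a term to its left side.

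**Proposition 2** *Let $[t,R,B,D]$ and $[t',R',B,D']$ have the same set $B$, with $(t,R)\ne(t',R')$. Mark the data of the second by primes. Suppose that $0<H\le1/2$ and*

$$w_i\le H\ \ (i\in B\cap J),\qquad w_i\ge H\ \ (i\in R\triangle R'),\qquad 0<g\le\min\{g',1-H\}.$$

*Then, with $h=\min\{g,H\}$, the* twin inequality

$$gY+hY'\le\Psi\tag{5}$$

*is valid for $M_I$.*

*Proof* Fix $x\in M_I$. Since $Q'=Q$ and $g'\ge g$, (1) gives

$$Q\ge g+Y-1\qquad\text{and}\qquad Q\ge g+Y'-1.\tag{6}$$

We first show that

$$Q\ge g+(1-H)(Y-1)+HY'.\tag{7}$$

If $Y'\le Y-1$, this follows from the first bound in (6). If $Y'\ge Y+1$, the second bound exceeds the right side of (7) by $(1-H)(Y'-Y)-H\ge0$.

Let $Y'=Y$. Then $R\ne R'$, since otherwise also $t=t'$. By (1), $P-P'=g'-g\ge0$. After the terms common to $P$ and $P'$ are removed, there remain

$$P_1=\sum_{i\in R\setminus R'}(1-w_i)z_i+\sum_{i\in R'\setminus R}w_i(d_i-z_i)$$

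and the expression $P_1'$ with $R$ and $R'$ exchanged. We have $P_1\ge P_1'$. Every $i\in R\triangle R'$ contributes a positive amount to $P_1+P_1'$, so $P_1>0$. Since $P_1$ is a nonnegative integer combination of numbers that are at least $H$, it follows that $P\ge P_1\ge H$. Now (1) gives $Q\ge g+Y-1+H$, which is (7).

To deduce (5), we distinguish two cases.

(i) $g\ge H$. Then $h=H$ and $\Psi=Q$. If $Y\ge1$, (5) follows from (7) and $1-H\ge g$. If $Y\le0$ and $Y'\ge1$, (6) gives $Q\ge HY'\ge gY+HY'$. If $Y,Y'\le0$, (5) is trivial.

(ii) $g<H$. We must show $\Psi\ge gy$ for $y=Y+Y'$, and may assume $y\ge1$. We have

$$Q\ge g+H(y-1).$$

For $Y\ge1$ this follows from (7) and $1-H\ge H$. For $Y\le0$ it follows from (6) and $Y'\ge y$.

Let the integer $m$ be the sum of the $z_i$ with $i\in B\cap J$ and $w_i>g$. If $m\ge y$, then $\Psi\ge gm\ge gy$. Otherwise,

$$\Psi\ge Q-(H-g)m\ge g+H(y-1)-(H-g)(y-1)=gy.\qquad\square$$

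Violations of twin inequalities are always measured in the scale of (5), which is that of the MIR inequality $gY\le\Psi$.

**Example 2** Consider $6y-2z_1-2z_2-s\le3$ with $y\in\mathbb Z$, $z\in\{0,1\}^2$, $s\ge0$, and take $\delta=6$. Up to scaling, the four choices of bounds give the reduced MIR inequalities

$$3y-2z_1-2z_2\le s,\qquad y-z_1\le s,\qquad y-z_2\le s,\qquad 5y-z_1-z_2-3\le s.$$

The second and third have $g=g'=1/6$ and the same set $B$. Proposition 2 with $H=1/3$ yields $2y-z_1-z_2\le s$. This cuts off $(y,z_1,z_2,s)=(1/2,2/5,2/5,1/10)$, which satisfies the row and all four MIR inequalities.

## 4 Separation algorithm for finding violated MIR and twin inequalities

We first describe a most violated MIR inequality. We then view it as the end of a path of partial decisions, and show that either the algorithm follows this path or it finds a better cut.

### 4.1 Structure of a most violated MIR inequality

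For $i\in E$, let $\theta_i=z_i^*/d_i\in[0,1]$, with $\theta_i=0$ if $d_i=\infty$.

**Proposition 3** *Suppose $V_\delta>0$. After replacing $\delta$ by $-\delta$ if necessary, $V_\delta$ is attained by a rounding $[\hat t,\hat R,\hat B,\hat D]$ whose values $\hat g$ and $\hat\phi=\hat Y^*$ satisfy the following.*

1. *$0<\hat g\le1/2$, $0<\hat\phi<1$ and $0<Y_0^*-\hat t<2$.*
2. *$w_i\ge\hat g$ for $i\in\hat R$, and $w_i<\hat g$ for $i\in\hat B\cap J$.*
3. *$\theta_i<\hat\phi$ for $i\in\hat B$, and $\theta_i\ge\hat\phi$ for $i\in\hat D$.*

*Proof* Among the roundings for $\delta$ and $-\delta$ with $0<g<1$ and $V=V_\delta$, choose one with the smallest $g$, denoted $\hat g$. Only finitely many values of $g$ occur. By Proposition 1, $\hat g\le1/2$ and $0<\hat\phi<1$, and we may assume that the rounding is reduced.

Let $i\in I$. If $w_i=0$, then $\tau_i$ is an integer in $(-\hat g,1-\hat g]$, so $\tau_i=0$. Now let $w_i>0$.

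- If $v_i$ is the home bound, then $\tau_i\in-w_i+\mathbb Z$. Hence $\tau_i=-w_i$ when $w_i<\hat g$, and $\tau_i=1-w_i$ when $w_i\ge\hat g$.
- If $v_i$ is the other bound, then $\tau_i\in w_i+\mathbb Z$. Since $w_i\le1/2\le1-\hat g$, we get $\tau_i=w_i$.

Continuous variables always have $r_i=\rho_i$. So the rounding has the form (4), and part 2 holds. Since $1-w_i\ge1/2$ on $\hat R$, Proposition 1(2) gives

$$0<Y_0^*-\hat t=\hat\phi+\sum_{i\in\hat R}z_i^*\le\hat\phi+2\hat P^*<2.$$

This proves part 1.

Moving an index $i$ with $d_i<\infty$ from $\hat B$ to $\hat D$ keeps $Y$, decreases $g$, and changes $V$ by $w_id_i(\theta_i-\hat\phi)$. Suppose $i\in\hat B$ has $\theta_i\ge\hat\phi$. Then $d_i<\infty$, and the move gives $V\ge V_\delta$. By Proposition 1(2), the new $g$ still lies in $(0,1)$, contradicting our choice. Similarly, if $i\in\hat D$ had $\theta_i<\hat\phi$, the opposite move would give an MIR inequality with violation greater than $V_\delta$. □

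### 4.2 A state model for the separation problem

Renumber the integer variables so that $J=[q]$ and $w_1\ge\dots\ge w_q$. A *state* of *level* $\ell\in\{0,\dots,q\}$ is a pair $\sigma=(t,R)$ with $t\in\mathbb Z$ and $R\subseteq[\ell]$ such that

$$0<Y_0^*-t<2,\qquad \phi_\sigma:=Y_0^*-t-\sum_{i\in R}z_i^*>0,\qquad d_i<\infty\ \ (i\in[\ell]\setminus R).$$

It defines the rounding $[t,R,B_\sigma,D_\sigma]$, where

$$B_\sigma=\{i\in E\setminus[\ell]:\theta_i<\phi_\sigma\},\qquad D_\sigma=E\setminus(R\cup B_\sigma).$$

This is well defined, because $i\in D_\sigma\setminus[\ell]$ implies $\theta_i>0$ and hence $d_i<\infty$. We write $g_\sigma$ for its value of $g$.

The *class* of $\sigma$ is the number $|\{i\in E:\theta_i<\phi_\sigma\}|$. States of the same level and class have the same set $B_\sigma$. Hence Proposition 2 applies, with $H=w_\ell$, to any two distinct states $\sigma,\sigma'$ of level $\ell\ge1$ and equal class such that $0<g_\sigma\le\min\{g_{\sigma'},1-w_\ell\}$.

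States with larger $g_\sigma$ need a different argument. A state of level $\ell\ge1$ is called *light* if

$$L_\sigma:=\sum_{i\in R}(1-w_i)z_i^*+\sum_{i\in[\ell]\setminus R}w_i(d_i-z_i^*)<w_\ell .$$

**Proposition 4** *Each level contains at most four light states.*

*Proof* Let $\sigma=(t,R)$ and $\sigma'=(t',R')$ be light. Every $i\in R\triangle R'$ contributes

$$(1-w_i)z_i^*+w_i(d_i-z_i^*)\ge w_id_i\ge w_\ell$$

to $L_\sigma+L_{\sigma'}<2w_\ell$. Thus $|R\triangle R'|\le1$. Among three distinct sets, two have cardinalities of equal parity and so differ in at least two elements. Therefore at most two sets $R$ occur. There are at most two values of $t$. □

Suppose now that $V_\delta>0$, and take the sign and the rounding from Proposition 3. Put

$$\hat\ell=|\{i\in J:w_i\ge\hat g\}|,\qquad \sigma_\ell=(\hat t,\hat R\cap[\ell])\quad(0\le\ell\le\hat\ell).$$

By part 2 of that proposition, $\hat R\subseteq[\hat\ell]\subseteq\hat R\cup\hat D$. Together with part 1, this shows that $\sigma_\ell$ is a state of level $\ell$. By part 3, the rounding of $\sigma_{\hat\ell}$ is $[\hat t,\hat R,\hat B,\hat D]$. The next proposition is the key to the algorithm.

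**Proposition 5** *Let $1\le\ell\le\hat\ell$ and $\sigma=\sigma_\ell$. Then $g_\sigma>0$, and the following hold.*

1. *If $g_\sigma>1-w_\ell$, then $\sigma$ is light.*
2. *If $g_\sigma\le1-w_\ell$, and $\sigma'\ne\sigma$ is any state of the same level and class with $g_{\sigma'}\ge g_\sigma$, then the twin inequality of $(\sigma,\sigma')$ has violation greater than $V_\delta$.*

*Proof* Drop the subscript $\sigma$, and put $H=w_\ell$ and $R_1=\hat R\setminus[\ell]$. Then

$$\phi=\hat\phi+\sum_{i\in R_1}z_i^*.$$

For $i\in R_1$ we have $\theta_i\le z_i^*<\phi$. For $i\in\hat B$ we have $\theta_i<\hat\phi\le\phi$. Hence $B$ is the disjoint union of $R_1$, $\hat B$ and $D_1=\hat D\cap B$, and

$$g=\hat g+\sum_{i\in D_1}w_id_i\ge\hat g>0.$$

Since also $H\ge\hat g$, we have $h=\min\{g,H\}\ge\hat g$.

Let $\Theta$ be the largest $\theta_i$ with $i\in B$, or $0$ if $B$ is empty. Then $\Theta<\phi$ and $\Theta\le1$. The three parts of $B$ contribute to $\Psi^*$ as follows.

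- $R_1$ contributes at most $h(\phi-\hat\phi)$.
- $\hat B$ contributes at most $\hat Q^*=\hat g\hat\phi-V_\delta$.
- $D_1$ contributes at most $\sum_{i\in D_1}w_id_i\theta_i\le\Theta g$.

Using $\hat g\le h$, we obtain

$$\Psi^*\le h\phi+\Theta g-V_\delta.\tag{8}$$

If $g>1-H$, then $g>H$, so $h=H$ and $\Psi=Q$. By (1), (4) and (8),

$$\begin{aligned}
L_\sigma\le P^*=Q^*+1-\phi-g&<1-(1-H)\phi-(1-\Theta)g\\
&\le1-(1-H)\Theta-(1-\Theta)(1-H)=H.
\end{aligned}$$

This proves part 1.

In part 2, $B_{\sigma'}=B$ and $\phi_{\sigma'}>0$ imply $\phi_{\sigma'}>\Theta$. By (8), the violation of (5) is

$$g\phi+h\phi_{\sigma'}-\Psi^*\ge V_\delta+(g-h)(\phi-\Theta)+h(\phi_{\sigma'}-\Theta)>V_\delta.\qquad\square$$

### 4.3 Separation algorithm

By Proposition 5, it is enough to keep one state per class together with the light states.

**Algorithm 1** (separation for the divisor $\delta$)

*Input:* the set $M_I$, a point $x^*\in M$ and a rational $\delta\ne0$.

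1. If no rounding exists, report $V_\delta=0$ and stop. Otherwise perform Steps 2 and 3 for both $\delta$ and $-\delta$.
2. Compute the normal form. Let $\mathcal L$ be the set of states of level 0. Record the MIR inequality of each of them with $0<g_\sigma<1$.
3. For $\ell=1,\dots,q$:
   - (a) Let $\mathcal C$ consist of those pairs $(t,R)$ and $(t,R\cup\{\ell\})$, with $(t,R)\in\mathcal L$, that are states of level $\ell$.
   - (b) Record the MIR inequality of each $\sigma\in\mathcal C$ with $0<g_\sigma<1$.
   - (c) In each class occurring in $\mathcal C$, choose a state of $\mathcal C$ with largest $g_\sigma$ as its *leader*.
   - (d) For each nonleader $\sigma\in\mathcal C$ with $0<g_\sigma\le1-w_\ell$, record the twin inequality of $\sigma$ and the leader of its class.
   - (e) Let $\mathcal L$ consist of the leaders and the light states in $\mathcal C$.
4. Return a recorded inequality of largest violation, if that violation is positive. Otherwise report $V_\delta=0$.

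**Theorem 1** *For any rational $x^*\in M$ and any given rational divisor $\delta\neq 0$, Algorithm 1 either correctly reports that no MIR inequality with divisor $\delta$ is violated, or returns a valid inequality (2) or (5) whose violation is positive and at least $V_\delta$. It uses $\mathcal O(n|I|\log n)$ operations on numbers of polynomial size.*

*Proof* All recorded inequalities are valid by Propositions 1 and 2. Suppose $V_\delta>0$, and consider the run for the sign given by Proposition 3. Initially $\sigma_0\in\mathcal L$.

If $\sigma_{\ell-1}\in\mathcal L$ and $\ell\le\hat\ell$, then $\sigma_\ell\in\mathcal C$ at level $\ell$. Suppose that Step 3(e) deletes $\sigma_\ell$. Then it is neither a leader nor light, so Proposition 5 gives $0<g_{\sigma_\ell}\le1-w_\ell$. Step 3(d) has therefore recorded a twin inequality for it, and by Proposition 5(2) the violation exceeds $V_\delta$. If no $\sigma_\ell$ is deleted, the algorithm records the MIR inequality of $\sigma_{\hat\ell}$, whose violation is $V_\delta$. This proves correctness.

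There are at most $n+2$ classes. By Proposition 4, $|\mathcal L|\le n+6$, so $\mathcal O(n|I|)$ states are examined in total. For each state we store a pointer to its parent and the numbers

$$\phi_\sigma,\qquad L_\sigma,\qquad g_0+t-\sum_{i\in[\ell]\setminus R}w_id_i.$$

These are updated in constant time.

Sort $E$ by increasing $\theta_i$, and let $E_\gamma$ consist of its first $\gamma$ elements. For $0\le\gamma\le|E|$ and $0\le j\le q$, tabulate

$$Z(\gamma,j)=\sum_{i\in E_\gamma\setminus[j]}z_i^*,\qquad W(\gamma,j)=\sum_{i\in E_\gamma\setminus[j]}w_iz_i^*,\qquad U(\gamma,j)=\sum_{i\in E\setminus(E_\gamma\cup[j])}w_id_i.$$

Running sums give these tables in $\mathcal O(n|I|)$ operations. Infinite entries of $U$ are never used.

The class $\gamma$ of a state is found by binary search. Then $g_\sigma$ is the third stored number minus $U(\gamma,\ell)$, and $Q^*=W(\gamma,\ell)$. A second binary search gives $j=\max\{\ell,|\{i\in J:w_i>g_\sigma\}|\}$, and

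$$\Psi^*=g_\sigma\bigl(Z(\gamma,\ell)-Z(\gamma,j)\bigr)+W(\gamma,j).$$

Each state and each violation thus costs $\mathcal O(\log n)$ operations. Only the final inequality is written out, which is done by following the parent pointers. Every number computed is a sum of polynomially many products of boundedly many normal form data, so it has polynomial size. □

By Remark 1, the cut returned for $\delta=|a_j|$ is at least as violated as the GCS cut of [1] on $x_j$, once the latter is divided by $|a_j|$.

We next describe the gain in terms of disjunctions. For integer $\pi$ supported on $I$ and $k\in\mathbb Z$, let

$$M^{\pi,k}=\operatorname{conv}\{x\in M:\ \pi^Tx\le k\ \text{ or }\ \pi^Tx\ge k+1\}.$$

The inequalities valid for this set are the *split cuts* of the disjunction. The following is a single-row form of the known equivalence between split cuts and MIR inequalities [3,7]; compare [16] for corner relaxations. We prove it with a membership linear program as in [15], because we need to know the divisor.

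**Proposition 6** *If $x^*\in M\setminus M^{\pi,k}$, then $V_\delta>0$ for $\delta=|a_j/\pi_j|$ and some $j\in I$ with $\pi_j\ne0$.*

*Proof* We have $\phi=\pi^Tx^*-k\in(0,1)$. Let $\Delta$ be the box of all $\xi\in\mathbb R^N$ for which both $x^*+\xi/\phi$ and $x^*-\xi/(1-\phi)$ satisfy the bounds, including the bound on the slack. If some $\xi\in\Delta$ had $\sum_{i\in N}a_i\xi_i=0$ and $\pi^T\xi\ge\phi(1-\phi)$, these two points would show that $x^*\in M^{\pi,k}$. So no such $\xi$ exists, and linear programming duality shows that the minimum of

$$\Gamma(\lambda)=\sum_{i\in N}\ \sup_{\xi\in\Delta}(\pi_i-\lambda a_i)\xi_i$$

is less than $\phi(1-\phi)$. The $i$th summand is nonnegative, vanishes at $\pi_i/a_i$, and is linear or infinite on each side of that point. Hence the minimum is attained at some $\lambda=\pi_j/a_j$ with $j\in N$.

Put $r_i=\lambda a_i-\pi_i$. The $i$th summand equals

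$$\begin{cases}r_i\min\{\phi(x_i^*-l_i),\ (1-\phi)(u_i-x_i^*)\},&r_i>0,\\ |r_i|\min\{\phi(u_i-x_i^*),\ (1-\phi)(x_i^*-l_i)\},&r_i<0.\end{cases}$$

Let $v_i$ be a bound attaining this minimum, which is necessarily finite. Define $g,P,Q$ as in Sect. 2, with $\lambda$ in place of $1/\delta$. Then $\Gamma(\lambda)=\phi P^*+(1-\phi)Q^*$, and (1) gives

$$g\phi-Q^*=\phi(1-\phi)-\Gamma(\lambda)>0.$$

Together with (3), this implies $0<g<1$. For $\lambda=0$, the number $g$ would be an integer. Thus $\pi_j\ne0$, and we have a violated MIR inequality with divisor $a_j/\pi_j$. □

**Corollary 1** *Let $K$ be a positive integer. In $\mathcal O(Kn|I|^2\log n)$ operations, one can either find an inequality valid for $M_I$ that cuts off $x^*$, or certify that $x^*\in M^{\pi,k}$ for all $k$ and all $\pi$ with $\|\pi\|_\infty\le K$.*

*Proof* Run Algorithm 1 for the divisors $|a_j|/m$ with $j\in I$ and $m\in[K]$, and apply Proposition 6. □

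## 5 Hardness of exact MIR separation

We now show that, unless P = NP, the output in Theorem 1 cannot be restricted to MIR inequalities.

**Proposition 7** *It is NP-hard to decide whether $x^*\in M$ violates an MIR inequality with divisor $|a_j|$ for some $j\in I$. This holds even when all variables are integer and bounded and all coefficients are positive. It also holds when $j$ is prescribed.*

*Proof* We reduce from Partition [17]: given positive integers $\nu_1,\dots,\nu_m$ with sum $C$, decide whether $\sum_j\pm\nu_j=0$ for some choice of signs. Using the usual device of pairing numbers by leading digits, put

$$s_{2j-1}=10^jC+\nu_j,\qquad s_{2j}=10^jC-\nu_j,\qquad\Lambda=\sum_{j=1}^m10^jC,\qquad w_i=\frac{s_i}{10(\Lambda+1)}.$$

Then $\sum_is_i=2\Lambda$ and $\sum_iw_i<1/5$. With $\eta=4m+4$, consider

$$y+\sum_{i=1}^{2m}(2-w_i)x_i\le\eta+\tfrac9{10},\qquad x\in\{0,1\}^{2m},\quad y\in\{0,\dots,2\eta\}.$$

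Take $x_i^*=w_i$ and $y^*=\eta+\frac1{10}-2\sum_iw_i$. The slack at this point is $\frac45+\sum_iw_i^2$, so the point lies in $M$.

For a divisor $2-w_i$, the scaled coefficient of $y$ lies in $(1/2,2/3)$. Its residual therefore exceeds $1/3$ in absolute value. Since $y^*$ is more than 3 away from both bounds, $P^*>1$ or $Q^*>1$. By Proposition 1(2), no such MIR inequality is violated.

It remains to consider the divisor 1. Suppose $V_1>0$ and apply Proposition 3. The sign $\delta=-1$ is impossible, since the slack would give $\hat Q^*\ge4/5>\hat g\hat\phi$. For $\delta=1$ we have $z_i=x_i$, $Y_0^*=\eta+\frac1{10}$ and $g_0=\frac1{10}-\eta$. Positivity of $\hat\phi$ and $\hat g$ forces $\hat t=\eta$.

Write $s(X)=\sum_{i\in X}s_i$. By (4), $V_1>0$ holds exactly when some partition $[2m]=R\cup B\cup D$ satisfies

$$(\Lambda+1-s(R))\,(\Lambda+1-s(D))>\sum_{i\in B}s_i^2\tag{9}$$

with both factors positive. The two factors sum to $s(B)+2$.

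Suppose $B\ne\emptyset$. Let $j$ be the largest index such that $B$ meets $\{2j-1,2j\}$, and put $S=s(B\cap\{2j-1,2j\})$. Then $S\ge\frac9{10}10^jC$, and

$$s(B)+2\le S+2\sum_{i=1}^{j-1}10^iC+2\le S+\tfrac29\,10^jC\le\tfrac54S.$$

The left side of (9) is thus at most $25S^2/64$, while the right side is at least $S^2/2$. This is a contradiction.

So (9) holds with positive factors exactly when $B=\emptyset$ and $s(R)=s(D)=\Lambda$. If some pair $\{2j-1,2j\}$ lies entirely in $R$ or in $D$, all such pairs together contribute a nonzero multiple of $20C$ to $s(R)-s(D)$. The other pairs contribute at most $2C$ in absolute value. Hence $s(R)=s(D)$ holds exactly when every pair is split and the resulting signs solve the Partition instance. □

**Remark 2** The knapsack set in [5] has one further continuous variable, bounded by zero. Giving it the value zero changes no violation, so Proposition 7 applies to that set as well.

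## 6 Conclusion and future work

We have extended the polynomial separation guarantee of [1] from GCS inequalities to all complemented MIR inequalities of a row with a given divisor. The extension requires admitting twin inequalities as output, and some such enlargement is necessary unless P = NP. Over all divisors $|a_j|$, our operation bound exceeds that of [1] by a factor of $|I|\log n$. The results are theoretical, and we have not tested the algorithm in a solver.

It remains open whether nearly linear time per divisor is possible. Another question is whether the method extends to variable upper bounds, where substituting a bound changes the coefficient of another variable.
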